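# Staying Close: Tight Bounds for Planar Maximum Coverage with a Diameter Constraint, and a Link to Borsuk's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Sites recommended to a citizen scientist should be rich in species and close to one another. If $k$ sites must fit in a disk of given radius, the expected number of observed species can be approximated with the optimal ratio $1-1/e$. We study the requirement that every *two* chosen sites lie within a given distance, with no violation allowed. In the plane, we give a polynomial time algorithm with ratio $(1-e^{-2})/2\approx 0.432$ for every monotone submodular objective. We prove that every larger constant is NP-hard, already for 0/1 coverage. With no bound on the number of sites, the threshold is $1/2$, both in the plane and in three dimensions. For that version in any fixed dimension $d$, the best approximation factor lies between the fractional Borsuk numbers of dimensions $\lfloor d/2\rfloor$ and $d$, where the lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

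## 1 Introduction

Citizen science programs depend on offering volunteers outings that are worth the effort. For bird watchers, this means a few nearby sites that together hold many species. Xue et al. (2013) modeled this for *eBird* as *probabilistic maximum coverage with locality constraints*, in which the sites must lie in one disk of a given radius. Disks cut out only polynomially many subsets of the sites, so the greedy algorithm can be run on each of them. The resulting ratio, $1-1/e$, is the best possible even without the constraint (Feige 1998). This form of locality is therefore free.

How much does that conclusion depend on the shape being fixed in advance? The most direct way to ask for nearby sites is to bound the distance between each pair. We consider the following problem: *choose at most $k$ sites, every two within unit distance, so that the expected number of observed species is as large as possible.* There can now be exponentially many maximal regions. The question also arises in higher dimensions, when coordinates describe time or habitat as well as position.

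For additive objectives the diameter constraint is classical. A largest subset of unit diameter can be found in polynomial time in the plane (Clark, Colbourn, and Johnson 1990; Aggarwal et al. 1991). It has an approximation scheme in $\mathbb R^3$ and is APX-hard in $\mathbb R^4$ (Bonamy et al. 2018). Less is known for coverage. Deciding whether all species can be seen is NP-hard in the plane (Fleischer and Xu 2011), and recent work on submodular objectives relaxes the diameter by a factor of two (Vombatkere and Terzi 2026). We know of no earlier constant-factor hardness in the plane beyond the $1-1/e$ inherited from the cardinality bound.

We settle the planar problem. Unless P = NP, its best polynomial time ratio is
$$\frac{1-e^{-2}}{2}=\Big(1-\frac1e\Big)\cdot\frac{1+1/e}{2}.$$
If the number of sites is unrestricted, the best ratio is $1/2$, although the disk version is then solvable exactly. The same threshold $1/2$ holds in $\mathbb R^3$, and it drops to at most $1/3$ in $\mathbb R^4$.

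In general dimension, the cost of the constraint is governed by Borsuk's (1933) problem of splitting a set into pieces of smaller diameter. A good fractional splitting readily gives an algorithm. Our main reduction proves a converse: every set in $\mathbb R^d$ that is hard to split fractionally yields equally hard coverage instances in $\mathbb R^{2d}$. The planar bounds come from the two endpoints of a segment. The counterexamples of Kahn and Kalai (1993) give NP-hardness of a factor $2^{\Omega(\sqrt d)}$.

Sections 2 and 3 state the results for the plane and for higher dimensions. Section 4 describes the reduction. The proofs are in the appendix.

## 2 Planar Problem: Probabilistic Maximum Coverage with Diameter Constraints

Let $P$ be a set of $n$ sites with rational coordinates, and let $p_{ij}$ be the probability of observing species $i$ at site $j$. With independent detections, the expected number of species observed on $S\subseteq P$ is
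$$f(S)=\sum_i\Big(1-\prod_{j\in S}(1-p_{ij})\Big).$$
We define PROBABILISTIC MAXIMUM COVERAGE WITH DIAMETER CONSTRAINTS (short name: `(k,diam)-BestPlaces`):
$$\text{maximize } f(S),\quad\text{subject to } |S|\le k \text{ and } |x-y|\le 1 \text{ for all } x,y\in S.$$
Distances are Euclidean, and OPT is the optimal value. We call the case $k=n$ *unbudgeted*.

Our algorithms need only a value oracle for a monotone submodular $f$ with $f(\emptyset)=0$. Our hardness results use explicitly listed $p_{ij}\in\{0,1\}$.

For $Z\subseteq P$, let $\mathrm{Greedy}(Z)$ be the set obtained by adding a site of $Z$ with largest marginal value $k$ times, or until $Z$ is exhausted. The standard analysis (Nemhauser, Wolsey, and Fisher 1978) gives
$$f(\mathrm{Greedy}(Z))\ge\big(1-(1-1/\ell)^k\big)f(O')\quad\text{whenever } O'\subseteq Z,\ |O'|\le \ell. \tag{1}$$

Let $u,v$ be points of the plane, not necessarily sites, with $|u-v|=1$. The *half-lens* $\Lambda(u,v)$ consists of the points within distance 1 of both $u$ and $v$ that lie on or to the left of the directed line $uv$. It is contained in a Reuleaux triangle of width 1, so it has diameter 1.

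Clark, Colbourn, and Johnson (1990) observed that two half-lenses cover any set of unit diameter. This already gives ratio $1/2$ in the unbudgeted case. With a budget, we also want each half to contain only half of the optimal sites, so that the greedy algorithm has twice as many picks as its competitor.

**Proposition 2.1.** *Every finite planar set $O$ of diameter at most 1 can be partitioned into two sets of size at most $\lceil |O|/2\rceil$, each contained in a half-lens.*

> **Data:** Planar point set $P$, $f$ and $k$.
> **Result:** A set $S\subseteq P$ with $|S|\le k$ and diameter at most 1.
> 1. List all distinct sets $Z=P\cap\Lambda(u,v)$ with $u,v\in\mathbb R^2$ and $|u-v|=1$.
> 2. Compute $\mathrm{Greedy}(Z)$ for each of them.
> 3. Return the best set found.
>
> **Algorithm 1:** `EnumHalfLenses`.

**Theorem 2.2.** `EnumHalfLenses` *runs in polynomial time and returns a feasible set of value at least $\frac12(1-e^{-2})\,\mathrm{OPT}$. In the unbudgeted case the value is at least $\frac12\mathrm{OPT}$.*

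Both guarantees are optimal.

**Theorem 2.3.** *For every $\varepsilon>0$, it is NP-hard to approximate planar* `(k,diam)-BestPlaces` *with ratio $\frac12(1-e^{-2})+\varepsilon$, and NP-hard to approximate its unbudgeted case with ratio $\frac12+\varepsilon$.*

## 3 Higher-Dimensional Problem: Coverage and Borsuk Numbers

In three dimensions, two feasible sets can still be made to cover almost all of the optimal value. We obtain this by adapting the method that Bonamy et al. (2018) developed for additive objectives.

**Theorem 3.1.** *In $\mathbb R^3$, for every fixed $\varepsilon>0$, there is a polynomial time algorithm with ratio $\frac12-\varepsilon$ in the unbudgeted case and $\frac{e-1}{2e-1}-\varepsilon$ for general $k$.*

By Theorem 2.3, the constant $1/2$ cannot be improved unless P = NP.

For general $d$ we need a geometric parameter. For a finite $Y\subset\mathbb R^d$, place nonnegative weights on the subsets of diameter at most 1, so that each point of $Y$ is covered with weight at least 1. Let $\mathrm{cov}(Y)$ be the least possible total weight. Define the *fractional Borsuk number*
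$$\beta_d=\lim_{\delta\downarrow0}\ \sup\{\mathrm{cov}(Y):\ Y\subset\mathbb R^d\text{ finite},\ \operatorname{diam}Y\le1+\delta\}.$$

The ordinary Borsuk number $b(d)$ is the least number of pieces of smaller diameter that suffices for every set of diameter 1 in $\mathbb R^d$. We check in the appendix that $\beta_d\le b(d)$. Schramm (1988) proved that $b(d)\le(\sqrt{3/2}+o(1))^d$.

**Theorem 3.2.** *Fix $d\ge2$ and $\varepsilon>0$, and consider* `(k,diam)-BestPlaces` *in $\mathbb R^d$.*

*(a) A polynomial time algorithm with $O(nk)$ evaluations of $f$ has ratio $1/\beta_d-\varepsilon$ in the unbudgeted case and $1/(\beta_d+\frac1{e-1})-\varepsilon$ for general $k$.*

*(b) Let $\beta=\beta_{\lfloor d/2\rfloor}$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial time algorithm has ratio $1/\beta+\varepsilon$ in the unbudgeted case, or $(1-e^{-\beta})/\beta+\varepsilon$ for general $k$.*

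Part (a) is a covering argument, in the spirit of those used for the additive problem (Afshani and Chan 2005). The substance is in part (b).

Let $1/\rho_d$ be the supremum of the polynomial time ratios for the unbudgeted problem. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then
$$\beta_{\lfloor d/2\rfloor}\le\rho_d\le\beta_d .$$
Under this assumption, the approximation factor grows exponentially in $d$ if and only if the fractional Borsuk number does. For explicit point sets, the reduction gives ordinary NP-hardness.

**Theorem 3.3.** *For fixed $d\ge2$ and $\varepsilon>0$, it is NP-hard to approximate the unbudgeted problem in $\mathbb R^d$ with ratio $1/(\lfloor d/2\rfloor+1)+\varepsilon$. For an absolute constant $c>0$ and every sufficiently large fixed $d$, ratio $2^{-c\sqrt d}$ is NP-hard as well.*

## 4 Hard Instances

We reduce from 3CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. Feige (1998) showed that, for some $\eta_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least an $\eta_0$ fraction of the clauses. Call the latter *far from satisfiable*. Let $W\ge7$ be the number of clauses.

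A *$(\beta,\delta)$-witness* is a finite multiset $X\subset\mathbb Q^d$ of diameter at most 1 in which every submultiset of more than $|X|/\beta$ points contains a pair at distance at least $1-\delta$. We call such a pair *long*. All our hardness results follow from one theorem.

**Theorem 4.1.** *Fix $d\ge1$, $\beta\ge1$ and $\varepsilon>0$. There are a constant $C$ and a polynomial time reduction that takes a formula as above and a $(\beta,W^{-C})$-witness in $\mathbb R^d$. It outputs an instance of* `(k,diam)-BestPlaces` *in $\mathbb R^{2d}$, with all $p_{ij}\in\{0,1\}$, such that:*

1. *If the formula is satisfiable, some feasible set sees every species.*
2. *If it is far from satisfiable, every set of diameter at most 1 sees at most a $1/\beta+\varepsilon$ fraction of the species. If the set also has at most $k$ sites, the fraction is at most $(1-e^{-\beta})/\beta+\varepsilon$.*

The sites will form many slightly displaced copies of the witness. A small rotation makes two copies compatible. A small translation makes every long pair between them infeasible. Nesting the two motions lets the diameter constraint enforce consistent answers to a sequence of questions about the formula.

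Consistent answers will see few species. The reason is that a critical branching process dies out, an idea from the group Steiner tree lower bound of Halperin and Krauthgamer (2003). A solution may give inconsistent answers, but along any sequence of questions it can do so at only a $1/\beta$ fraction of the witness. We start the branching process at a random depth, which makes the moment of the first inconsistency nearly irrelevant.

### Choices and tests

A *choice* is a pair $(c,o)$, where $c$ is a clause and $o$ is one of the seven assignments to its variables that satisfy it. A *test* is a triple $(c,c',x)$, where $c\ne c'$ are clauses containing the variable $x$. These clauses are its *ends*. A choice $(c,o)$ *passes* this test if $o(x)=1$, and a choice $(c',o')$ passes it if $o'(x)=0$. No other choice passes it.

**Proposition 4.2.** *For a uniformly random test, a given clause is an end with probability $2/W$, and a given choice passes with probability $1/W$. The choices induced by a satisfying assignment together pass every test. If the formula is far from satisfiable, any selection of one choice per clause leaves at least an $\eta=\eta_0/12$ fraction of the tests unpassed.*

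For the cardinality bound we use Feige's (1998) set system, in a form that allows extra sets (see also Feige, Lovász, and Tetali 2004). The appendix recalls the proof.

**Proposition 4.3.** *For fixed $\zeta>0$, one can compute from the formula, in polynomial time, a family $\mathcal A$ of subsets of a set $U$ and an integer $k_0$ with the following properties. If the formula is satisfiable, some $k_0$ sets cover $U$. Otherwise, for every $t\ge0$, any collection of at most $tk_0$ sets covers at most a $1-e^{-t}+\zeta(1+t)$ fraction of $U$.*

### Sites

Fix the constants
$$h=\Big\lceil \frac{3}{\eta\varepsilon}\Big\rceil,\qquad R=\Big\lceil \frac{3\cdot2^h}{\varepsilon}\Big\rceil,\qquad H=Rh,\qquad \zeta=\frac{\varepsilon}{3(2^h+1)}.$$
A *word* is a sequence of $H$ choices. Two distinct words *clash* if they have the same clause at the first position where they differ.

There is one site $(u,a,A)$ for each member $u$ of $X$, each word $a$, and each $A\in\mathcal A$. The budget is $k=|X|\,W^Hk_0$.

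**Proposition 4.4.** *For a suitable $C=C(d,H)$, the sites can be placed at distinct rational points of $\mathbb R^{2d}$ in polynomial time so that, for any sites $(u,a,A)$ and $(v,b,A')$:*

- *if $a$ and $b$ do not clash, the distance is at most 1;*
- *if $a$ and $b$ clash and $u,v$ is a long pair, the distance exceeds 1.*

### Species

A random *pattern* is a rooted tree of depth $H$ with $2^h$ leaves. It is generated by the following independent uniform draws.

- Draw $r\in\{0,\dots,R-1\}$.
- Each node whose depth lies in $[rh,(r+1)h)$ receives a random test. It has two outgoing edges, labeled by the ends of that test.
- Every other node of depth less than $H$ has one outgoing edge, labeled by a random clause.
- Each leaf receives a random element of $U$.

The first $rh$ edges form the *stem*. A word *follows* a root-to-leaf branch if its clauses are the edge labels of the branch and, at each node with a test, its corresponding choice passes the test.

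There is a species $(u,\sigma)$ for each member $u$ of $X$ and each pattern $\sigma$. It is seen with probability 1 at the sites $(u,a,A)$ for which $a$ follows a branch of $\sigma$ whose leaf element lies in $A$. It is seen nowhere else.

To give patterns the right multiplicities, list one for each tuple consisting of $r$, $2^h$ tests, $H2^h$ clauses and $2^h$ elements, ignoring unused entries. The instance has polynomial size. The fraction of species seen is then the probability of seeing $(u,\sigma)$ for uniform $u$ and random $\sigma$.

## 5 Conclusions

In the plane, the approximation threshold for coverage under a diameter constraint is $(1-e^{-2})/2$ with a cardinality bound and $1/2$ without one. The second threshold persists in $\mathbb R^3$. In higher dimensions the problem is tied to fractional Borsuk numbers, up to a factor of two in the dimension.

The lower bounds concern the exact constraint. For fixed $d$ and $\delta>0$, allowing diameter $1+\delta$ restores the ratio $1-1/e$, because one can enumerate the sets of fine grid cells that an optimal solution might meet.

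We have not determined the threshold for general $k$ in $\mathbb R^3$, where it lies between $0.387$ and $0.433$. The exact thresholds for $d\ge4$ also remain open.

## A Appendix

### Enumerating half-lenses: Proofs of Proposition 2.1 and Theorem 2.2

*Proof of Proposition 2.1.* Every planar set of diameter at most 1 lies in a convex body $K$ of constant width 1, and such a body has diameter 1 (Eggleston 1958).

For a unit vector $\omega$, let $u(\omega)$ maximize and $v(\omega)$ minimize $\langle\cdot,\omega\rangle$ on $K$. Since $\langle u-v,\omega\rangle=1\ge|u-v|$, we have $u-v=\omega$. This holds for any maximizer and any minimizer, so both are unique. By compactness they are continuous in $\omega$. Also $v(-\omega)=u(\omega)$.

For $x\in O$, the signed distance from $x$ to the directed line $u(\omega)v(\omega)$ is therefore a continuous odd function of $\omega$. So is the median of these distances, taken as the mean of the two middle values when $|O|$ is even. The median thus vanishes for some $\omega$.

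For this $\omega$, each open side of the line contains at most $|O|/2$ points of $O$. All points of $O$ are within distance 1 of $u$ and $v$. Points on the line belong to both $\Lambda(u,v)$ and $\Lambda(v,u)$, so they can be distributed to give parts of size at most $\lceil|O|/2\rceil$. □

*Proof of Theorem 2.2.* The set $P\cap\Lambda(u,v)$ is determined by the signs of $3n$ polynomials of degree at most two in the four coordinates of $u$ and $v$. One more polynomial expresses $|u-v|=1$. For a fixed degree and number of variables, all realizable sign patterns can be listed in polynomial time (Basu, Pollack, and Roy 2006). Every listed set has diameter at most 1.

Apply Proposition 2.1 to an optimal set. By subadditivity, one part $O'$ has $f(O')\ge\mathrm{OPT}/2$, and it lies in a listed set $Z$. If $k=n$, then $\mathrm{Greedy}(Z)=Z$ and we are done.

In general, put $\ell=\lceil k/2\rceil$, so that $|O'|\le\ell$ and $k\ge2\ell-1$. For $\ell\ge2$, convexity gives
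$$\ln\frac{\ell}{\ell-1}=\int_{\ell-1}^{\ell}\frac{dx}{x}\ge\frac{2}{2\ell-1}.$$
Hence $(1-1/\ell)^k\le e^{-2}$, which also holds for $\ell=1$. Now apply (1). □

### From covers to ratios

Given a set $O$, order its elements and let $w(x)$ be the marginal value of $x$ over its predecessors. These *marginal weights* are nonnegative and satisfy
$$w(O)=f(O),\qquad f(O')\ge w(O')\ \text{ for all }O'\subseteq O, \tag{2}$$
by submodularity.

**Proposition A.1.** *Let $|O|\le k$. Suppose that sets $Z\subseteq P$, with weights $y_Z\ge0$ of total at most $\beta$, cover every point of $O$ with weight at least 1. Then*
$$\max_Z f(Z)\ge \frac{f(O)}{\beta},\qquad \max_Z f(\mathrm{Greedy}(Z))\ge\frac{f(O)}{\beta+1/(e-1)}.$$

*Proof.* After splitting sets into copies that share their weight, we can choose $O_Z\subseteq O\cap Z$ so that every point of $O$ is covered with weight exactly 1. Then $\sum y_Z|O_Z|\le k$. By (2), $\sum y_Zf(O_Z)\ge f(O)$, which proves the first claim.

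Let $G$ be the best greedy value. For $x\ge1$ we have $e^x-1\ge(e-1)x$. So for nonempty $O_Z$, inequality (1) gives
$$f(O_Z)\le G\Big(1+\frac1{e^{k/|O_Z|}-1}\Big)\le G\Big(1+\frac{|O_Z|}{(e-1)k}\Big).$$
Multiply by $y_Z$ and sum. □

### Proof of Theorem 3.1

Join two sites by an edge if their distance exceeds 1. The sets of diameter at most 1 are the independent sets of this graph. Bonamy et al. (2018) proved that, for points in $\mathbb R^3$, the graph has no two vertex-disjoint odd cycles without an edge between them. The deletion procedure below follows their approach.

Let $O$ be optimal and scale so that $f(O)=1$. Give $O$ its marginal weights, and give all other sites weight 0. Put $L=\lceil1/\varepsilon\rceil$.

Complements of balls in $\mathbb R^3$ have bounded VC-dimension. By the $\varepsilon$-net theorem (Haussler and Welzl 1987), some $T\subseteq O$, of size bounded in terms of $L$, meets every neighborhood of weight at least $1/(2L^3)$. The algorithm tries all sets $T$ up to this size.

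Let $\Gamma$ be the graph induced on the sites with no neighbor in $T$. For the correct $T$, it contains $O$, and all its neighborhoods have weight less than $1/(2L^3)$. We list at most $L^2$ vertex sets, each of whose deletion makes $\Gamma$ bipartite, such that one has weight at most $2/L$. If $\Gamma$ is bipartite, delete nothing. Otherwise, compute a shortest odd cycle $Q$.

*Case $|Q|\le2L^2$.* Delete all neighbors of vertices of $Q$, which includes $Q$ itself. The deleted weight is at most $1/L$. The rest has no edge to $Q$, so it is bipartite.

*Case $|Q|>2L^2$.* Let $D(x)$ be the graph distance from $x$ to $Q$. When it is finite, fix a nearest vertex $\pi(x)\in Q$. Fix $L$ disjoint blocks, each of $2L$ consecutive vertices of $Q$. For $j\in\{1,\dots,L\}$ and a block $B$, delete
$$\{x:D(x)=j\}\ \cup\ \{x:D(x)<j,\ \pi(x)\in B\}.$$
By averaging over $j$ and then over $B$, some choice deletes weight at most $2/L$.

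The vertices with $D>j$ have no edge to $Q$, so they induce a bipartite graph. They also have no edge to vertices with $D<j$. It remains to color the surviving vertices with $D<j$.

An edge $xy$ between two of them gives a walk from $\pi(x)$ to $\pi(y)$ of length $\ell=D(x)+D(y)+1<2L$. One of the two arcs of $Q$ between these endpoints completes this walk to an odd closed walk. That arc has length at least $|Q|-\ell$. The other arc therefore has length at most $\ell$ and the same parity as $\ell$. It is too short to cross $B$, so it lies in the path $Q-B$. Consequently, the parity of $D(x)$ plus the position of $\pi(x)$ along this path is a proper 2-coloring.

In every case, two independent sets cover a subset of $O$ of value at least $1-2/L$, by (2). The algorithm runs Greedy on both color classes for every listed deletion. Proposition A.1 with $\beta=2$ gives both ratios. □

### Enumerating cells: Proof of Theorem 3.2(a)

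We first check that $\beta_d\le b(d)$. Otherwise, there are finite sets $Y_j$ of diameter at most $1+1/j$ with $\mathrm{cov}(Y_j)>b(d)$. After translation, a subsequence converges in Hausdorff distance to a compact set of diameter at most 1. The limit is a union of at most $b(d)$ sets of diameter less than 1. Small neighborhoods of these sets still have diameter at most 1, and they cover $Y_j$ far enough along the subsequence. This is a contradiction.

Now fix $\delta>0$ such that $\mathrm{cov}(Y)\le\beta_d+\varepsilon$ whenever $\operatorname{diam}Y\le1+\delta$. Choose a rational $\gamma\in(0,1)$ with $(1+\gamma)/(1-\gamma)\le1+\delta$, and a grid whose cells have diameter at most $\gamma$.

Enumerate the collections of nonempty cells whose centers form a set of diameter at most $1-\gamma$. The sites in each collection have diameter at most 1. Run Greedy on each and return the best result. Every site belongs to $O_{d,\varepsilon}(1)$ collections, so this uses $O(nk)$ evaluations.

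The centers of the cells meeting an optimal set have diameter at most $1+\gamma$. By scaling, they have a fractional cover of weight at most $\beta_d+\varepsilon$ by subsets of diameter at most $1-\gamma$. All these subsets are enumerated, so Proposition A.1 applies. □

### Proof of Proposition 4.2

There are $3W/5$ variables, each giving 20 tests, so there are $12W$ tests. For a clause $c$, there are 12 pairs $(x,c')$ in which $c'\ne c$ shares the variable $x$ with $c$. Each pair gives two tests, $(c,c',x)$ and $(c',c,x)$, and any choice for $c$ passes exactly one of them. This gives both probabilities. Under a satisfying assignment, the two ends of a test agree on $x$, so one of them passes.

Now suppose that the formula is far from satisfiable, and select a choice $(c,o_c)$ for each clause. For each variable $x$, fix a clause $c_x$ containing it, and assign $x$ the value $o_{c_x}(x)$. At least $\eta_0W$ clauses $c$ are violated. Each of them has a variable $x$ with $o_c(x)\ne o_{c_x}(x)$, and then one of $(c,c_x,x)$ and $(c_x,c,x)$ is unpassed. This test determines $x$, hence $c_x$, hence $c$. So at least $\eta_0W$ distinct tests are unpassed. □

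### Proof of Proposition 4.3

We use the PCP theorem with parallel repetition (Arora et al. 1998; Raz 1998; Feige 1998). For every fixed $s>0$, it converts the formula in polynomial time into a biregular bipartite graph with sides $Y,Z$, constant-size alphabets $\Sigma,\Sigma'$, and a map $\pi_{yz}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $yz$ if $\pi_{yz}$ sends the label of $y$ to that of $z$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than an $s$ fraction.

Choose an integer $D$ with $1/(D-1)\le\zeta/2$. Put $M=2D/\zeta$ and $s=\zeta/(DM)^2$.

The elements of $U$ are the tuples $(z,y_1,\dots,y_D,g)$, where the $y_j$ are neighbors of $z$, with repetition allowed, and $g:\Sigma'\to\{1,\dots,D\}$. For $y\in Y$ and $\alpha\in\Sigma$, the set $A_{y,\alpha}$ contains such a tuple if $y_j=y$ and $g(\pi_{yz}(\alpha))=j$ for some $j$. Let $k_0=|Y|$. A labeling that satisfies all edges gives $k_0$ sets covering $U$: take $j$ to be the value of $g$ on the label of $z$.

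In the other case, a collection of at most $tk_0$ sets gives lists $\mathcal L(y)\subseteq\Sigma$ of average size at most $t$. Draw a uniform element of $U$. Some $\mathcal L(y_j)$ has size above $M$ with probability at most $Dt/M$.

For fixed $i\ne j$, consider the event that $\mathcal L(y_i)$ and $\mathcal L(y_j)$ have size at most $M$ and their projections to $z$ intersect. Its probability is at most $sM^2$. Indeed, label each $y$ randomly from its list. Label each $z$ independently, by projecting a random label from the list of a random neighbor. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $M^{-2}$ times the probability of the event.

Outside these events, the projected lists are disjoint. The probability over $g$ of being uncovered is then at least $(1-1/D)^{\sum_j|\mathcal L(y_j)|}$. By Jensen's inequality, the uncovered fraction is at least
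$$(1-1/D)^{Dt}-\frac{Dt}{M}-D^2M^2s\ \ge\ e^{-t}-\frac{t}{D-1}-\frac{\zeta t}{2}-\zeta\ \ge\ e^{-t}-\zeta(1+t).\qquad\square$$

### Placing the sites: Proof of Proposition 4.4

By Jung's theorem (see Eggleston 1958), a set of diameter at most 1 in $\mathbb R^d$ lies in a ball of squared radius $d/(2d+2)$. Translate $X$ so that its smallest enclosing ball is centered at the origin. Then
$$|u|^2+|v|^2\le1-\frac1{d+1}\qquad\text{for all }u,v\in X. \tag{3}$$
Identify $\mathbb R^{2d}$ with $\mathbb C^d$, with $X$ in the real subspace.

Write a word as a sequence $z_1,\dots,z_{2H}$ of integers in $\{1,\dots,W\}$. Odd positions number its clauses, and even positions number their assignments. Put
$$K=100(d+1),\qquad\lambda_0=1,\qquad\lambda_{j+1}=\frac{\lambda_j^2}{KW},\qquad\delta=\frac{\lambda_{2H}^2}{10}.$$
Since $d$ and $H$ are constants, $\delta\ge W^{-C}$ for some constant $C$. Define the isometries
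$$M_{j,z}(x)=\begin{cases}e^{\mathrm i z\lambda_j}\,x & j\text{ odd},\\ x+\mathrm i z\lambda_j\mathbf e_1 & j\text{ even},\end{cases}\qquad g_a=M_{1,z_1}\circ\dots\circ M_{2H,z_{2H}},$$
where $\mathbf e_1$ is the first basis vector. Provisionally place $(u,a,A)$ at $g_a(u)$. Two sites with the same word are at distance $|u-v|\le1$.

Suppose that $a$ and $b$ first differ in the $j$th integer, with values $z\ne z'$. Their common prefix is an isometry and does not affect the distance. Each $M_{j',z''}$ moves a point of $X$ by at most $W\lambda_{j'}$. The displacement of a point under a composition of isometries is at most the sum of its displacements under the factors. So the factors after position $j$ move a point of $X$ by at most $\sum_{j'>j}W\lambda_{j'}\le2\lambda_j^2/K$. It follows that
$$\big|\,|g_a(u)-g_b(v)|-\Delta\,\big|\le\frac{\lambda_j^2}{25(d+1)},\qquad\text{where }\Delta=|M_{j,z}(u)-M_{j,z'}(v)|. \tag{4}$$

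If the words do not clash, $j$ is odd. Put $\theta=(z-z')\lambda_j$, so that $\lambda_j\le|\theta|\le1$. By (3),
$$\Delta^2=\cos\theta\,|u-v|^2+(1-\cos\theta)(|u|^2+|v|^2)\le1-\frac{1-\cos\theta}{d+1}\le1-\frac{\lambda_j^2}{3(d+1)}.$$
Thus $\Delta\le1-\lambda_j^2/(6(d+1))$, and by (4) the distance is less than 1.

If the words clash, $j$ is even. Imaginary vectors are orthogonal to real ones. So for a long pair,
$$\Delta^2=|u-v|^2+(z-z')^2\lambda_j^2\ge1-2\delta+\lambda_j^2\ge1+0.8\lambda_j^2.$$
Thus $\Delta\ge1+\lambda_j^2/3$, and by (4) the distance is at least $1+0.3\lambda_j^2\ge1+3\delta$.

Finally, scale by $1/(1+\delta)$ and move each site by less than $\delta/4$ to its own rational point. Distances that were at most 1 remain at most 1. Distances that were at least $1+3\delta$ remain above 1. Polynomially many bits suffice. □

### Proof of Theorem 4.1

**Satisfiable formulas.** Take all sites $(u,a,A)$ in which the choices of $a$ agree with a fixed satisfying assignment and $A$ belongs to a fixed cover of $U$ by $k_0$ sets. There are $W^H$ such words, hence $k$ sites. No two of the words clash, so the set is feasible.

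In any pattern, start at the root and take, at each test, an end whose choice passes. One of the selected words follows this branch, and one of the selected sets contains its leaf element. So every species is seen.

From now on, the formula is far from satisfiable and $S$ has diameter at most 1.

**Forks.** Let $\mathcal W$ be a set of sequences of choices, all of the same length, and let $\mathbf c=(c_1,c_2,\dots)$ be a sequence of clauses of that length. Say that $\mathcal W$ *forks at level $j$ along $\mathbf c$* if two of its members have $c_1,\dots,c_j$ as their first $j$ clauses and first differ at position $j$. Let $J(\mathcal W)$ be the first such level, or $\infty$ if there is none. Probabilities involving $J$ refer to a uniformly random $\mathbf c$.

The event $J\le j$ depends only on $c_1,\dots,c_j$. If $J>j$, all members whose first clauses are $c_1,\dots,c_j$ have the same first $j$ choices.

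For a member $u$ of $X$, let $S_u$ be the sites of $S$ with first entry $u$. Let $\mathcal W_u$ be their words, and put $J_u=J(\mathcal W_u)$.

**Proposition A.2.** *The average of $\Pr(J_u<\infty)$ over $u\in X$ is at most $1/\beta$.*

*Proof.* Fix $\mathbf c$, and suppose that $u,v$ is a long pair with $j=J_u\le J_v<\infty$. Then $\mathcal W_v$ has a word $b$ whose first clauses are $c_1,\dots,c_j$. The set $\mathcal W_u$ has two words with these first clauses that differ at position $j$. At least one of them differs from $b$ within the first $j$ positions, and so clashes with $b$. By Proposition 4.4, this contradicts the diameter bound.

Hence $\{u:J_u<\infty\}$ contains no long pair, and so has at most $|X|/\beta$ members. Average over $\mathbf c$. □

**Without forks, few branches are followed.** Consider a complete binary tree of depth $j$ with independent uniform tests at its internal nodes and edges labeled as in a pattern. Let $V_j(\mathcal W)$ be the probability that the first $j$ choices of some member of $\mathcal W$ follow a branch.

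Set $q_0=1$ and $q_j=q_{j-1}-\eta q_{j-1}^2$. Then $1/q_j\ge1/q_{j-1}+\eta$, so $q_h\le1/(\eta h)\le\varepsilon/3$.

**Proposition A.3.** *If the members of $\mathcal W$ have length at least $j$, then $V_j(\mathcal W)\le q_j+2^j\Pr(J(\mathcal W)\le j)$.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial.

Call a clause $c$ *forked* if members of $\mathcal W$ begin with two different choices for $c$. For such a clause, put $\xi_c=1$ and pick $o_c$ arbitrarily. For any other clause, let $o_c$ be the only assignment used with $c$ in the first position, or an arbitrary one if none is used. Let $\mathcal W_c$ be the tails of the members beginning with $(c,o_c)$, and put $\xi_c=2^{j-1}\Pr(J(\mathcal W_c)\le j-1)$. Then
$$\frac2W\sum_c\xi_c\le2^j\Pr(J(\mathcal W)\le j). \tag{5}$$

Write $q=q_{j-1}$ and condition on the root test. The two subtrees are independent. By induction, the probability that a branch through the end $c$ is followed is at most
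$$q\cdot\mathbf 1[(c,o_c)\text{ passes the root test}]+\xi_c.$$
Let $N\in\{0,1,2\}$ count the ends $c$ for which $(c,o_c)$ passes. The function $1-\prod_i(1-x_i)$ is nondecreasing and 1-Lipschitz in each $x_i\in[0,1]$. Therefore
$$V_j(\mathcal W)\le \mathbb E\big[1-(1-q)^N\big]+\frac2W\sum_c\xi_c.$$

By Proposition 4.2, $\mathbb EN=1$ and $\Pr(N=0)\ge\eta$. Hence $\Pr(N=2)=\Pr(N=0)\ge\eta$. The first term equals $q\,\mathbb EN-q^2\Pr(N=2)$, which is at most $q_j$. The second is bounded by (5). □

**The unbudgeted bound.** Fix $u$ and draw a random pattern $\sigma$. Let $E_u$ be the event that $\mathcal W_u$ forks along the stem, that is, $J_u\le rh$. Then $\Pr(E_u)\le\Pr(J_u<\infty)$.

Condition on $r$ and on a stem for which $E_u$ fails. The words of $\mathcal W_u$ whose clauses match the stem share their first $rh$ choices. So their tails fork at level $j$ exactly when $\mathcal W_u$ forks at level $rh+j$. The species can be seen only if one of these tails follows a branch through the $h$ levels of tests. Apply Proposition A.3 to the tails, and average over the stem and $r$:
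$$\Pr\big((u,\sigma)\text{ seen},\ \overline{E_u}\big)\le q_h+\frac{2^h}{R}\sum_{r=0}^{R-1}\Pr\big(rh<J_u\le(r+1)h\big)\le\frac{2\varepsilon}3. \tag{6}$$
The last step uses that the events in the sum are disjoint. Add $\Pr(E_u)$ and average over $u$. By Proposition A.2, the fraction of species seen is at most $1/\beta+\varepsilon$.

**The budgeted bound.** Suppose also that $|S|\le k$. Fix $u$ and condition on the whole pattern except its leaf elements. This determines whether $E_u$ occurs. For each branch $i$, let $t_ik_0$ be the number of sites in $S_u$ whose word follows that branch, and put $\tau_u=\sum_it_i$.

The leaf elements are independent. By Proposition 4.3 and the Lipschitz property above, the conditional probability of seeing $(u,\sigma)$ is at most
$$1-e^{-\tau_u}+\zeta(2^h+\tau_u). \tag{7}$$

A fixed word follows at most one branch. At every level, with or without a test, it continues with probability $1/W$. Thus $\mathbb E\tau_u=|S_u|/(k_0W^H)$, and the average of $\mathbb E\tau_u$ over $u$ is at most 1.

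The tangent at $\beta$ to the concave function $1-e^{-\tau}$ gives
$$1-e^{-\tau}\le\big(1-(1+\beta)e^{-\beta}\big)+e^{-\beta}\tau,$$
and both terms on the right are nonnegative. Multiply (7) by the indicator of $E_u$, take expectations, and average over $u$. By Proposition A.2, the average of $\Pr((u,\sigma)\text{ seen},\,E_u)$ is at most
$$\frac{1-(1+\beta)e^{-\beta}}{\beta}+e^{-\beta}+\zeta(2^h+1)=\frac{1-e^{-\beta}}{\beta}+\frac\varepsilon3.$$
Adding (6) completes the proof. □

### Choosing witnesses: Proofs of Theorems 2.3, 3.3 and 3.2(b)

In each case we apply Theorem 4.1 with an error smaller than the stated $\varepsilon$. For the unbudgeted statements we replace $k$ by $n$. Write $d'=\lfloor d/2\rfloor$ and view $\mathbb R^{2d'}$ as a subspace of $\mathbb R^d$.

*Proof of Theorem 2.3.* The set $\{-\frac12,\frac12\}\subset\mathbb R$ is a $(2,\delta)$-witness for every $\delta>0$. □

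*Proof of Theorem 3.3.* Fix a finite set of diameter 1 with algebraic coordinates, in which every subset of smaller diameter has at most a $1/\beta$ fraction of the points. Scale it by $1-\delta/2$ and move each point by at most $\delta/4$ to a rational point. This produces a $(\beta,\delta)$-witness in time polynomial in $1/\delta$.

The vertices of a regular simplex in $\mathbb R^{d'}$ give $\beta=d'+1$. Kahn and Kalai (1993) construct, for all large $d'$, sets of 0/1 vectors of dimension at most $d'$ in which every subset of smaller diameter has at most a $2^{-\Omega(\sqrt{d'})}$ fraction of the points. After rescaling, these give the second claim. □

*Proof of Theorem 3.2(b).* Fix a small $\varepsilon'>0$. We show that for every $\delta\in(0,1)$ there is a $(\beta',\delta)$-witness in $\mathbb R^{d'}$ of size polynomial in $1/\delta$, where $1/\beta'=1/\beta_{d'}+2\varepsilon'$.

By the definition of $\beta_{d'}$, some finite $Y$ of diameter at most $1+\delta/4$ has $1/\mathrm{cov}(Y)\le1/\beta_{d'}+\varepsilon'$. By linear programming duality, there is a probability measure on $Y$ that gives mass at most $1/\mathrm{cov}(Y)$ to every subset of diameter at most 1.

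Move each point by at most $\delta/8$ to a rational grid, merging masses, so that only $N=O(\delta^{-d'})$ points remain. Then scale by $1/(1+\delta/2)$; we may assume that $\delta$ is rational. The diameter is now at most 1. Pairs originally at distance above 1 are now at distance at least $(1-\delta/4)/(1+\delta/2)\ge1-\delta$. So every subset without a long pair has mass at most $1/\mathrm{cov}(Y)$.

Replace each point of mass $\mu$ by $\lceil\mu N/\varepsilon'\rceil$ copies. The share of any subset is then at most its mass plus $\varepsilon'$. This is the required witness.

For $\delta=W^{-C}$, the witness depends only on $W$ and has a description of polynomial length, so it can be supplied as advice. Choose $\varepsilon'$ small enough in terms of $\varepsilon$. By Theorem 4.1, either approximation algorithm in the statement would then place NP in P/poly. □
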